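# Confidence sequences for a constant conditional mean in Banach spaces: type 2 is not sufficient and smoothness is not necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence sequences (CSs) for the constant conditional mean of an adapted process in a separable Banach space, given a bound on its conditional central moment of order $1+\alpha$, $\alpha\in(0,1]$. On the real line and in 2-smooth spaces, widths of order $((\log\log t)/t)^{\alpha/(1+\alpha)}$ are known to be attainable both for independent observations and under this martingale dependence. We show that the two models can be entirely different. We construct a reflexive space of type 2 in which this order is attained under independence, whereas under martingale dependence the worst-case width of every CS with error level at most $1/8$ stays above a positive constant at all times, even for bounded observations.

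All intermediate exponents also occur. For each $\beta\in(0,1/2)$ there is a uniformly smooth space in which, for every $\alpha<1$, the optimal shrinkage exponent is $\alpha/(1+\alpha)$ under independence and $\min\{\beta,\alpha/(1+\alpha)\}$ under martingale dependence. In the opposite direction, we construct a CS for the martingale model in a nonreflexive space of Pisier and Xu, with the scalar order of width up to a factor $\log t$. That space has no equivalent uniformly smooth norm, and no weighted average of the observations is uniformly consistent in it.

*Keywords:* confidence sequence, martingale dependence, heavy tails, Rademacher type, uniform smoothness, minimax lower bound.

## 1. Introduction

Sequential methods for estimating a heavy-tailed mean seldom need independence. Their proofs usually work as soon as every observation has the same conditional mean. This paper asks whether that reflects a general principle, and answers the question for observations in a Banach space. We recall the known results, explain why the classical theory of vector-valued martingales does not settle the matter, and then describe our contribution.

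Throughout, $\alpha\in(0,1]$, $\delta\in(0,1)$, and
$$
p=1+\alpha,\qquad \gamma=\frac{\alpha}{1+\alpha},\qquad \ell_t=\log(1/\delta)+2\log(\log_2t+2).
$$
The width $|I|$ of a set $I$ is its diameter. The letters $c$ and $C$ denote positive absolute constants whose values may change, and $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. Complex spaces are regarded as real ones when they carry observations.

### 1.1. Confidence sequences under martingale dependence

Confidence sequences go back to Darling and Robbins (1967); see Howard et al. (2021) for the nonparametric theory. Wang and Ramdas (2023) used the influence function of Catoni (2012) to construct them under a conditional moment bound alone. Wei, Stoyanov, Chen and Chen (2024), whose paper is our starting point, obtained stitched widths of order $(\ell_t/t)^\gamma$, with explicit constants, for real processes with constant conditional mean. Fang et al. (to appear) treat i.i.d. observations and remark that their results extend to such processes. The exponent $\gamma$ cannot be improved, even for real i.i.d. data at a fixed time (Devroye et al., 2016, Theorem 3.1).

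The most general dimension-free result that we know of is due to Whitehouse et al. (2024). They obtain the same order under martingale dependence in every separable 2-smooth Banach space, by averaging truncated observations.

Wei et al. stress a distinction between such direct constructions and generic conversions of fixed-time estimators, such as that of Duchi and Haque (2024), which are formulated for i.i.d. data. This suggests two questions. Is there a space in which the mean can be estimated from independent data, but in which no method works under martingale dependence? And is smoothness a requirement of the statistical problem, or only of the existing proofs?

### 1.2. Relation to Banach space geometry and adaptive sampling

Sums of independent vectors are controlled by the Rademacher type of the space. Sums of martingale differences are controlled by martingale type, which is equivalent to smoothness after renorming (Pisier, 1975). The two notions differ: James (1978) constructed a nonreflexive space of type 2, and Pisier and Xu (1987) gave simpler examples by interpolation. Rakhlin et al. (2015) describe the corresponding gap for uniform laws of large numbers.

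These results concern sums, and do not bound the error of an arbitrary estimator. A lower bound for estimation requires different means to be compatible with the same data, and each of them must be the conditional mean at *every* step. Theorem 3.7 below shows that this distinction matters: in the Pisier–Xu space, averaging fails but estimation succeeds.

Adaptive and oblivious adversaries have also been compared in models where a sample is corrupted after it has been drawn. Blanc and Valiant (2024) prove an equivalence on finite domains, up to polynomial factors, and Lechner et al. (2025) give a separation for distribution learning on an infinite domain. In our setting there is no corruption, and every observation is conditionally unbiased.

### 1.3. Our contributions

$\Diamond$ We construct a space of type 2 in which independent observations admit a CS of width $C(\ell_t/t)^\gamma$, while no estimator is uniformly consistent for bounded processes with constant conditional mean (Theorem 3.1). The same norm measures the noise and the error. In particular, there can be no general conversion of i.i.d. guarantees into martingale guarantees.

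$\Diamond$ For $\alpha<1$, every exponent in $(0,\gamma]$ is the exact optimal exponent of the martingale model in some uniformly smooth space whose exponent under independence is $\gamma$ (Theorem 3.5).

$\Diamond$ We construct a CS of width $C(\ell_t/t)^\gamma\log t$ for the martingale model in a nonreflexive space (Theorem 3.7). Thus smoothness is not necessary for the optimal exponent.

The lower bounds share one mechanism. The mean encodes a long binary word, and each observation discloses all of the word except one interval. Two independent observations would typically hide disjoint intervals, but a dependent source can nest them. The main task is to realize this scheme in a norm of good type. We do so by reading the word from both ends, which turns the observations into indicators of planar rectangles.

## 2. Problem set-up and preliminaries

### 2.1. Problem set-up

Let $\mathbb B$ be a separable Banach space, and let $(X_t)_{t\ge1}$ be a $\mathbb B$-valued process adapted to $(\mathcal F_t)_{t\ge0}$. The **martingale model** consists of the processes that satisfy the following two conditions almost surely, for all $t\geq 1$ and some nonrandom $\mu\in\mathbb B$.

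**(A1)** $\mathsf E[X_t\mid\mathcal F_{t-1}]=\mu$.

**(A2)** $\mathsf E[\|X_t-\mu\|^{p}\mid\mathcal F_{t-1}]\le1$.

A known bound $\nu$ in (A2) reduces to this case by scaling, and multiplies all widths by $\nu^{1/p}$. The **independent model** is the submodel in which the $X_t$ are independent and the filtration is the natural one. A **bounded process** is one that satisfies (A1) and $\|X_t-\mu\|\le1$ for all $t$. It belongs to the martingale model for every $\alpha$.

**Definition 2.1.** A $(1-\delta)$-CS for a model is a sequence of sets $\mathrm{CI}_t=\mathrm{CI}_t(X_1,\dots,X_t)\subseteq\mathbb B$, with Borel graphs, such that every process in the model satisfies
$$
\mathsf P[\mu\in\mathrm{CI}_t\text{ for all }t]\ge1-\delta .
$$
For fixed $\delta\le1/8$, the *shrinkage exponent* of the model is the supremum of those $s\ge0$ for which some $(1-\delta)$-CS has a deterministic width bound $\mathcal O(t^{-s})$. $\Box$

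By the scalar lower bound quoted above, this exponent never exceeds $\gamma$.

### 2.2. Type, smoothness and interpolation

Let $1<r\le2$. A space has *type $r$* with constant $T$ if, for all finite families of vectors,
$$
\Big(\mathsf E\Big\|\sum_i\varepsilon_ix_i\Big\|^2\Big)^{1/2}\le T\Big(\sum_i\|x_i\|^r\Big)^{1/r}. \tag{2.1}
$$
We call it *$(r,D)$-smooth*, where $D\geq1$, if for all $x,y$,
$$
\Big(\tfrac12\|x+y\|^2+\tfrac12\|x-y\|^2\Big)^{1/2}\le\big(\|x\|^r+D\|y\|^r\big)^{1/r}. \tag{2.2}
$$
Such a norm is uniformly smooth. Both properties pass to quotients and, by Minkowski's inequality, to $\ell_2$-sums, with unchanged constants. Type $r$ implies every smaller type with the same constant. Hilbert spaces are $(2,1)$-smooth, and $\ell_8$ is $(2,7)$-smooth (Ball et al., 1994).

The next lemma is standard.

**Lemma 2.2.**

(a) *If $\mathbb B$ has type $p$ with constant $T$, then in the independent model the average of any $n$ observations has expected error at most $2Tn^{-\gamma}$.*

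(b) *If $\mathbb B$ is $(r,D)$-smooth and $1\le s\le r$, then all martingale differences $d_i$ satisfy $\mathsf E\|\sum_id_i\|^s\le4D\sum_i\mathsf E\|d_i\|^s$.*

*Proof.* Part (a) follows from symmetrization and (2.1). For (b), inequality (2.2) gives
$$
\tfrac12\|x+y\|^s+\tfrac12\|x-y\|^s\le\|x\|^s+D\|y\|^s .
$$
If $d$ is centered and $d'$ is an independent copy, then $d-d'$ is symmetric. Hence
$$
\mathsf E\|x+d\|^s\le\mathsf E\|x+d-d'\|^s\le\|x\|^s+4D\,\mathsf E\|d\|^s .
$$
Apply this conditionally at each step. $\Box$

For two norms $N,N'$ on a finite-dimensional complex space and $\tau\in(0,1)$, let $[N,N']_\tau$ be the complex interpolation norm. We use the following facts (Bergh and Löfström, 1976, Theorems 4.1.2 and 5.1.2).

- A linear map with norms $M$ and $M'$ at the two endpoints has norm at most $M^{1-\tau}M'^{\,\tau}$ between the interpolation spaces. In particular, $[N,N']_\tau(x)\le N(x)^{1-\tau}N'(x)^\tau$.
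- For $1\le r,r'<\infty$, one has $[L_r(N),L_{r'}(N')]_\tau=L_s([N,N']_\tau)$ isometrically, where $1/s=(1-\tau)/r+\tau/r'$.

### 2.3. Variation spaces

Let $E$ be a separable Banach space, and let $x:\{0,1,2,\dots\}\to E$ satisfy $x(0)=0$. We say that $x$ *jumps* at $w$ if $x(w)\ne x(w-1)$. For integers $l\ge0$, put
$$
K_l(x)=2^{-l}\sup\sum_i\|x(b_i)-x(a_i)\|. \tag{2.3}
$$
The supremum runs over families of at most $2^l$ intervals with $a_1\le b_1\le a_2\le b_2\le\cdots$. Splitting a family in two shows that $K_{l+1}\le K_l$.

Let $\mathbb V(E)$ be the Banach space of sequences for which
$$
\|x\|_{\mathbb V(E)}=\Big(\sum_{l\ge0}2^{l/2}K_l(x)^2\Big)^{1/2}<\infty .
$$
The scalar space $\mathbb V=\mathbb V(\mathbb R)$ is, up to an equivalent norm, one of the spaces of Pisier and Xu (1987).

**Lemma 2.3.**

(a) *$\|x\|_\infty\le\|x\|_{\mathbb V(E)}$. If $x$ has at most $m\geq1$ jumps, then $\|x\|_{\mathbb V(E)}\le Cm^{1/4}\|x\|_\infty$.*

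(b) *For $x\in\mathbb V(E)$ and $j\ge0$ there is $x^{[j]}\in\mathbb V(E)$ with fewer than $2^j$ jumps and $\|x-x^{[j]}\|_\infty\le K_j(x)$. Moreover, $x^{[j]}\to x$ in $\mathbb V(E)$, so this space is separable.*

*Proof.* For (a), use $\|x\|_\infty\le K_0(x)$ and $K_l(x)\le2\|x\|_\infty\min\{1,m2^{-l}\}$.

For (b), let $s_0=0$, and let $s_{i+1}$ be the first $w>s_i$ with $\|x(w)-x(s_i)\|>K_j(x)$, or $\infty$ if there is none. By (2.3), fewer than $2^j$ of $s_1,s_2,\dots$ are finite. Set $x^{[j]}=x(s_i)$ on $[s_i,s_{i+1})$. This sequence is the composition of $x$ with a nondecreasing map, so $K_l(x^{[j]})\le K_l(x)$. Therefore $K_l(x-x^{[j]})\le2K_{\max\{l,j\}}(x)$, which gives the convergence. $\Box$

**Lemma 2.4.** *If $E$ has type 2 with constant $T$, then $\mathbb V(E)$ has type 2 with constant $CT$.*

The scalar case is due to Pisier and Xu. We need the vector-valued form, and prove it in Appendix A.

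**Example 2.5 (Averaging fails in $\mathbb V$).** By Lemma 2.3, every element of $\mathbb V$ has a limit at infinity, and this limit is a bounded functional. The bounded sequence $\mathbf 1_{[n,\infty)}$ tends to zero pointwise, while each of its terms has limit $1$. It therefore has no weak cluster point. So $\mathbb V$ is not reflexive and has no equivalent uniformly smooth norm.

The familiar bisection martingale shows the effect on averages. Fix $t$, let $I_0=\{1,\dots,2^t\}$, and let $I_i$ be the left or right half of $I_{i-1}$, chosen at random. Put
$$
X_i=c\,(\mathbf 1_{I_i}-\mathbf 1_{I_{i-1}\setminus I_i})\quad(i\le t),\qquad X_i=0\quad(i>t).
$$
For small $c$ this is a bounded process with $\mu=0$. All of $X_1,\dots,X_t$ take the value $c$ at the single point of $I_t$. Hence every convex combination of them has error at least $c$. $\Box$

### 2.4. Stitching

All our upper bounds pass through the next lemma. It combines the metric median of Nemirovsky and Yudin (1983), see also Minsker (2015) and Hsu and Sabato (2016), with the stitching method of Howard et al. (2021).

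**Lemma 2.6.** *Suppose that there are Borel maps $T_n:\mathbb B^n\to\mathbb B$ and numbers $w(n)$ such that, for every process in a model and all $a\ge0$, $n\ge1$,*
$$
\mathsf P\big[\|T_n(X_{a+1},\dots,X_{a+n})-\mu\|>w(n)\mid\mathcal F_a\big]\le1/8 .
$$
*Then the model has a $(1-\delta)$-CS such that, whenever $t\ge8\ell_t$, we have $|\mathrm{CI}_t|\le6w(n)$ for a nonrandom integer $n\in[t/(16\ell_t),t]$.*

*Proof.* Take $\mathrm{CI}_t=\mathbb B$ if $t<8\ell_t$. Otherwise, let $2^j\le t<2^{j+1}$, $k=\lceil3\ell_{2^j}\rceil\le4\ell_t$ and $n=\lfloor2^j/k\rfloor$. This $n$ lies in the stated range.

Apply $T_n$ to the first $k$ blocks of length $n$. Select the first estimate that lies within $2w(n)$ of more than half of the $k$ estimates, or $0$ if there is none. Let $\mathrm{CI}_t$ be the closed ball of radius $3w(n)$ around it. This ball depends on $t$ only through $j$.

The ball contains $\mu$ unless at least $k/2$ estimates have error above $w(n)$. By successive conditioning, that event has probability at most $2^k8^{-k/2}\le\delta/(j+2)^2$. Sum over $j\geq0$. $\Box$

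## 3. Main results and proofs

We begin with the complete separation of the two models.

**Theorem 3.1 (Type 2 is not sufficient).** *There is a separable reflexive Banach space $\mathbb B_0$ of type 2 such that the following hold for every $\alpha\in(0,1]$.*

(i) *For every $\delta\in(0,1)$, the independent model has a $(1-\delta)$-CS with $|\mathrm{CI}_t|\le C(\ell_t/t)^\gamma$ whenever $t\ge8\ell_t$.*

(ii) *Let $\delta\le1/8$. For every $(1-\delta)$-CS for the martingale model and every $t\geq1$, there is a bounded process such that*
$$
\mathsf P[\,|\mathrm{CI}_t|\ge c\,]\ge1/4 .
$$

(iii) *For every $t\geq1$ and every estimator $\widehat\mu(X_1,\dots,X_t)$, there is a bounded process such that $\mathsf P[\|\widehat\mu-\mu\|\ge c]\ge1/4$.*

The proof needs some notation. Fix integers $h\ge1$ and $q\ge2$, and let $M=q^h$. Divide $\{1,\dots,M\}$ into $q$ equal intervals, divide each of these in the same way, and continue down to singletons. The resulting intervals are the *nodes* of a $q$-ary tree of depth $h$. Let $\Theta=\{0,1\}^M$. For a node $A$ and a word $\theta\in\Theta$, put
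$$
S(A,\theta)=\{\eta\in\Theta:\ \eta_i=\theta_i\text{ for all }i\notin A\}.
$$

A *hiding system* in $\mathbb B$ consists of vectors $\mu_\theta$ and $y_{A,\theta}$, indexed by words $\theta$ and non-root nodes $A$, such that $y_{A,\theta}$ does not depend on the letters of $\theta$ in $A$. Its *bias* at a non-leaf node $B$ is
$$
b_{B,\theta}=\mu_\theta-\frac1q\sum_{A\text{ child of }B}y_{A,\theta}.
$$

**Lemma 3.2.** *Suppose that a hiding system satisfies*
$$
\|y_{A,\theta}\|\le K,\qquad\|b_{B,\theta}\|\le\frac K{2h},\qquad\|\mu_\theta-\mu_\eta\|\ge\Delta\quad(\theta\ne\eta).
$$
*Then, at time $t=h$, conclusion (ii) of Theorem 3.1 holds in $\mathbb B$ with $c=\Delta/(4K)$, and conclusion (iii) holds with $c=\Delta/(8K)$.*

*Proof.* Let $A_0$ be the root, and let $A_i$ be a uniformly chosen child of $A_{i-1}$. Independently, let $\xi_1,\dots,\xi_h$ be independent Bernoulli variables with mean $1/(2h)$. For a fixed word $\theta$, put $m_\theta=\mu_\theta/(4K)$ and
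$$
X_i=\frac{y_{A_i,\theta}+2h\,\xi_i\,b_{A_{i-1},\theta}}{4K}\quad(i\le h),\qquad X_i=m_\theta\quad(i>h). \tag{3.1}
$$
For the filtration generated by the pairs $(A_i,\xi_i)$, the conditional mean of each $X_i$ is exactly $m_\theta$. For $i\le h$ we have $\|X_i\|\le1/2$, and hence $\|m_\theta\|\le1/2$. So (3.1) is a bounded process.

Now draw $\theta$ uniformly and independently of the pairs. Let $\theta'$ be $\theta$ with the letter at the leaf $A_h$ flipped. Replacing $\theta$ by $\theta'$ preserves the joint law of the word and the pairs.

The event $\mathcal E=\{\xi_1=\dots=\xi_h=0\}$ has probability at least $1/2$. On $\mathcal E$, the words $\theta$ and $\theta'$ produce the same $X_1,\dots,X_h$, because $A_h\subseteq A_i$ for every $i$. Consequently,
$$
\mathsf P[\mathcal E,\ m_{\theta'}\notin\mathrm{CI}_h]=\mathsf P[\mathcal E,\ m_\theta\notin\mathrm{CI}_h]\le\delta .
$$
Thus $\mathrm{CI}_h$ contains both $m_\theta$ and $m_{\theta'}$ with probability at least $1/2-2\delta\ge1/4$. These points are at distance at least $\Delta/(4K)$.

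Similarly, on $\mathcal E$ an estimator has error at least $\Delta/(8K)$ for at least one of the two words. It therefore has such an error with probability at least $1/4$. In each case, the bound for a random $\theta$ implies the bound for some fixed $\theta$. $\Box$

We next construct the norm. The planar point set in the proof is the classical bit-reversal set of van der Corput and Hammersley. Iterating a James-type construction is in the spirit of Davis et al. (1976).

**Lemma 3.3.** *For all $h$ and $q$ there is a norm $N_0\ge\|\cdot\|_\infty$ on $\mathbb C^\Theta$, of type 2 with constant $C$, such that for all words $\theta$, nodes $A$ and non-leaf nodes $B$,*
$$
N_0(\mathbf 1_{S(A,\theta)})\le C,\qquad N_0\Big(\mathbf 1_{\{\theta\}}-\frac1q\sum_{A\text{ child of }B}\mathbf 1_{S(A,\theta)}\Big)\le Cq^{-3/4}. \tag{3.2}
$$

*Proof.* Let $u(\eta)\in\{1,\dots,2^M\}$ be the lexicographic rank of the word $\eta$, and let $v(\eta)$ be the lexicographic rank of the reversed word. Define
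$$
Q:\mathbb V(\mathbb V(\mathbb C))\to\mathbb C^\Theta,\qquad(Qx)(\eta)=x(u(\eta))(v(\eta)).
$$
This map is onto. Let $N_0$ be the quotient norm. Two applications of Lemma 2.3(a) give $N_0\ge\|\cdot\|_\infty$, and two applications of Lemma 2.4 bound its type 2 constant.

Fix $\theta$. The $u$-ranks of the words that agree with $\theta$ to the left of $A$ form an interval $I_A$. The $v$-ranks of the words that agree with $\theta$ to the right of $A$ form an interval $I'_A$. Hence $\mathbf 1_{S(A,\theta)}$ is the image under $Q$ of the sequence $w\mapsto\mathbf 1_{I_A}(w)\,\mathbf 1_{I'_A}$. This sequence has two jumps, and its values have norm at most $C$ in $\mathbb V(\mathbb C)$. The first bound follows from Lemma 2.3(a).

Let $U_A$ be the set of $u$-ranks of the words whose first disagreement with $\theta$ lies in $A$. It is a difference of two nested intervals. The sets $U_A$ are disjoint as $A$ runs over the children of $B$, and
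$$
S(A,\theta)\setminus\{\theta\}=\{\eta:\ u(\eta)\in U_A,\ v(\eta)\in I'_A\}.
$$
Thus $\sum_A(\mathbf 1_{S(A,\theta)}-\mathbf 1_{\{\theta\}})$ is the image of $w\mapsto\sum_A\mathbf 1_{U_A}(w)\,\mathbf 1_{I'_A}$. This sequence has at most $4q$ jumps and, by disjointness, values of norm at most $C$. Its norm is therefore at most $Cq^{1/4}$. Divide by $q$. $\Box$

*Proof of Theorem 3.1.* For each $h$, take $q=4h^2$ and $E_h=(\mathbb C^\Theta,N_0)$. By (3.2), the vectors
$$
\mu_\theta=\mathbf 1_{\{\theta\}},\qquad y_{A,\theta}=\mathbf 1_{S(A,\theta)}
$$
form a hiding system that satisfies Lemma 3.2 with $K=C$ and $\Delta=1$.

Let $\mathbb B_0$ be the $\ell_2$-sum of the finite-dimensional spaces $E_h$, $h\geq1$. It is separable, reflexive and of type 2. Part (i) follows from Lemma 2.2(a), Markov's inequality and Lemma 2.6. Parts (ii) and (iii) follow from Lemma 3.2, applied to the system in the summand $E_t$. $\Box$

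The process in Theorem 3.1(ii) depends on $t$. A single process is enough to defeat any prescribed rate.

**Corollary 3.4.** *Let $a_t\to0$ and $\delta\le1/8$. For every $(1-\delta)$-CS for the martingale model in $\mathbb B_0$, there is a bounded process such that $\mathsf P[\,|\mathrm{CI}_t|\ge a_t\text{ for infinitely many }t\,]\ge1/4$.*

*Proof.* Choose $h_1<h_2<\cdots$ with $a_{h_j}\le c2^{-j}$, where $c=\Delta/(4K)$ is the constant obtained above. In each summand $E_{h_j}$, run the process (3.1) multiplied by $2^{-j}$, independently for different $j\geq1$. For every choice of the words, the sum is a bounded process.

Draw the words independently and uniformly. The flipping argument in the $j$-th summand gives $\mathsf P[|\mathrm{CI}_{h_j}|\ge a_{h_j}]\ge1/4$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1/4$. Now fix the words by Fubini's theorem. $\Box$

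Our second result shows that the separation persists in uniformly smooth spaces, and that it can have any polynomial size.

**Theorem 3.5 (Every exponent occurs).** *For each $\beta\in(0,1/2)$ there is a separable uniformly smooth Banach space $\mathbb B_\beta$, of type $r$ for all $r<2$, such that the following hold for every $\alpha\in(0,1)$.*

(i) *For every $\delta$, the independent model has a $(1-\delta)$-CS with $|\mathrm{CI}_t|\le C_{\alpha,\beta}(\ell_t/t)^\gamma$ whenever $t\ge8\ell_t$.*

(ii) *For every $\delta$, the martingale model has a $(1-\delta)$-CS with $|\mathrm{CI}_t|\le C(\ell_t/t)^{\min\{\beta,\gamma\}}$ whenever $t\ge8\ell_t$.*

(iii) *Let $\delta\le1/8$. For every $(1-\delta)$-CS for the martingale model and every sufficiently large $t$, there is a bounded process such that*
$$
\mathsf P\Big[\,|\mathrm{CI}_t|\ge t^{-\beta}\exp\big(-4(\log t)^{2/3}\big)\Big]\ge1/4 .
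$$

*Hence the shrinkage exponents of the two models are exactly $\gamma$ and $\min\{\beta,\gamma\}$.*

We shall interpolate with a Hilbert space. To obtain the exact exponent, we need observations of Hilbert norm $h^{1/2+o(1)}$. To retain the type, they must be extremely close to the indicators used above. The next lemma achieves both by Richardson extrapolation in the parameter of a percolation on the tree.

**Lemma 3.6.** *Let $h,q,k\ge2$ be integers and let $\Lambda=e^{3k}\sqrt h$. There are a Hilbert norm $N_H\ge\|\cdot\|_\infty$ on $\mathbb C^\Theta$ and a hiding system such that*
$$
N_H(y_{A,\theta})\le\Lambda,\qquad N_H(b_{B,\theta})\le\Lambda q^{-1/2}, \tag{3.3}
$$
$$
\|y_{A,\theta}-\mathbf 1_{S(A,\theta)}\|_\infty\le2e^{-k^2},\qquad\|\mu_\theta-\mathbf 1_{\{\theta\}}\|_\infty\le2e^{-k^2}. \tag{3.4}
$$

*Proof.* **Step 1: extrapolation.** Mark the non-root nodes independently with probability $z$. For $W\subseteq\{1,\dots,M\}$, let $F_z(W)$ be the probability that the marked nodes cover $W$. This is a polynomial in $z$, and $F_z(\varnothing)=1$.

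Let $W\ne\varnothing$. For a non-root node $A$ meeting $W$, let $f_A$ be the probability that $W\cap A$ is covered by marked nodes contained in $A$. Then $f_A=z$ at a leaf, and otherwise
$$
f_A=z+(1-z)\prod_{A'}f_{A'},
$$
where $A'$ runs over the children of $A$ that meet $W$. Also, $F_z(W)$ is the corresponding product over the children of the root. All these products are nonempty.

For complex $z$ with $|z|\le1/(2h)$, induction gives $|f_A|\le(1+|z|)^j-1<1$ when the subtree at $A$ has $j\le h$ levels. Hence $|F_z(W)|\le1$ on this disc. Since $F_0(W)=0$, Cauchy's estimate gives
$$
F_z(W)=\sum_{j\ge1}a_jz^j,\qquad|a_j|\le(2h)^j .
$$

Put $\rho=e^{-k}/(4hk)$, $c_i=(-1)^{i-1}\binom ki$, and
$$
\widetilde F(W)=\sum_{i=1}^kc_iF_{i\rho}(W).
$$
We have $\sum_ic_i=1$, and $\sum_ic_ii^j=0$ for $1\le j<k$. Therefore
$$
\widetilde F(\varnothing)=1,\qquad|\widetilde F(W)|\le2^k\sum_{j\ge k}(2hk\rho)^j\le2e^{-k^2}\quad(W\ne\varnothing). \tag{3.5}
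$$

**Step 2: the Hilbert norm.** Let $P_i$ be the law of the marking with $z=i\rho$. Let $H_i$ be the $L_2(P_i)$ space of functions of the marking with values in the complex space $\ell_2(\{0,1,*\}^M)$.

Given a marking, replace each letter of $\theta$ that is covered by a marked node with $*$. Let $\phi_\theta$ be the unit basis vector indexed by the resulting word, and put
$$
\psi^i_{A,\theta}=(i\rho)^{-1}\,\mathbf 1_{\{A\text{ is marked}\}}\,\phi_\theta .
$$
This function does not depend on the letters of $\theta$ in $A$. If $W$ is the set where $\theta$ and $\eta$ disagree, then
$$
\langle\phi_\theta,\phi_\eta\rangle_{H_i}=F_{i\rho}(W),\qquad\langle\psi^i_{A,\theta},\phi_\eta\rangle_{H_i}=F_{i\rho}(W\setminus A). \tag{3.6}
$$
Moreover, the variance formula for the binomial law gives
$$
\|\psi^i_{A,\theta}\|^2_{H_i}\le\frac1\rho,\qquad\Big\|\phi_\theta-\frac1q\sum_{A\text{ child of }B}\psi^i_{A,\theta}\Big\|^2_{H_i}\le\frac1{q\rho}. \tag{3.7}
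$$

On the Hilbert sum of $H_1,\dots,H_k$, define a map into $\mathbb C^\Theta$ by
$$
(Ug)(\eta)=\sum_{i=1}^kc_i\langle g_i,\phi_\eta\rangle_{H_i}.
$$
It satisfies $\|Ug\|_\infty\le2^k\|g\|$. It is onto, because the empty marking has positive probability and the vectors $\phi_\eta$ are orthonormal at that marking. Set
$$
N_H(x)=2^k\min\{\|g\|:Ug=x\},\qquad\mu_\theta=U(\phi_\theta,\dots,\phi_\theta),\qquad y_{A,\theta}=U(\psi^1_{A,\theta},\dots,\psi^k_{A,\theta}).
$$
Since $2^k\sqrt{k/\rho}\le\Lambda$, (3.7) gives (3.3). Equations (3.5) and (3.6) give (3.4). $\Box$

*Proof of Theorem 3.5.* Take
$$
k=\lceil(\log h)^{2/3}\rceil,\qquad\tau=k^{-1/2},\qquad q=8h^4 .
$$
Let $h\ge h_0$, where $h_0$ is large enough that $k\ge2$ and $\Lambda\le h$. Use the hiding system of Lemma 3.6, and define three norms on $\mathbb C^\Theta$:
$$
N_1(x)=\min_{x=x'+x''}\big(N_0(x')^2+N_H(x'')^2\big)^{1/2},\qquad N_2=[N_1,\|\cdot\|_\infty]_\tau,\qquad N_3=[N_2,\Lambda^{-1}N_H]_{2\beta}.
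$$
Let $\mathbb B_\beta$ be the $\ell_2$-sum of the spaces $(\mathbb C^\Theta,N_3)$ over $h\ge h_0$.

**Type.** The norm $N_1$ is a quotient of an $\ell_2$-sum, so it has type 2 with constant $C$. For every norm, (2.1) holds with $r=1$ and $T=1$. Interpolating the map $(x_i)\mapsto\sum_i\varepsilon_ix_i$ shows that $N_2$ has type $2/(1+\tau)$ with constant $C$. A second interpolation gives the same for $N_3$.

Fix $r<2$. Since $\tau\to0$ as $h\to\infty$, all but finitely many summands have type $r$ with constant $C$. The remaining ones are finite-dimensional. So $\mathbb B_\beta$ has type $r$, and (i) follows from Lemmas 2.2(a) and 2.6.

**Smoothness.** Inequality (2.2) with $D=1$ holds for $N_2$ with $r=1$, and for $\Lambda^{-1}N_H$ with $r=2$. Interpolating the map $(x,y)\mapsto x+\varepsilon_1y$ shows that $N_3$ is $(r,1)$-smooth with $1/r=1-\beta$. The same then holds for $\mathbb B_\beta$. Apply Lemma 2.2(b) conditionally, with $s=\min\{p,r\}$. The average of $n$ consecutive observations has conditional expected error at most $4n^{-\min\{\beta,\gamma\}}$, and Lemma 2.6 gives (ii).

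**Lower bound.** We have $\|x\|_\infty\le\sqrt2N_1(x)$, and hence $N_2\le\sqrt2N_1$. Interpolating the coordinate functionals twice gives
$$
\|x\|_\infty\le\sqrt2N_2(x),\qquad\|x\|_\infty\le\sqrt2\,\Lambda^{2\beta}N_3(x). \tag{3.8}
$$
Let $d=y_{A,\theta}-\mathbf 1_{S(A,\theta)}$. By (3.2) and (3.3), $N_1(d)\le C+h$. Since $\tau k^2\ge\log h$, (3.4) gives
$$
N_2(d)\le(C+h)\big(2e^{-k^2}\big)^\tau\le2(C+h)/h .
$$
Together with (3.2), this yields $N_2(y_{A,\theta})\le C$. Therefore
$$
N_3(y_{A,\theta})\le C,\qquad N_3(b_{B,\theta})\le\sqrt2N_H(b_{B,\theta})\le\frac1{2h}.
$$
For $\theta\ne\eta$, (3.4) gives $\|\mu_\theta-\mu_\eta\|_\infty\ge1/2$. By (3.8),
$$
N_3(\mu_\theta-\mu_\eta)\ge c\Lambda^{-2\beta}\ge c\,e^{-3k}h^{-\beta}.
$$
Lemma 3.2 with $h=t$ proves (iii). The last assertion of the theorem follows from (i)–(iii) and the scalar lower bound. $\Box$

The spaces constructed so far might suggest that smoothness determines the exponent of the martingale model. Our last result shows that it does not.

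**Theorem 3.7 (Smoothness is not necessary).** *In the nonreflexive space $\mathbb V$, for every $\alpha\in(0,1]$ and $\delta\in(0,1)$, the martingale model has a $(1-\delta)$-CS with*
$$
|\mathrm{CI}_t|\le C(\ell_t/t)^\gamma\log t\qquad\text{whenever }t\ge8\ell_t .
$$

By Example 2.5, a block average may be far from the mean. We shall see that it nevertheless locates the places where the mean varies. A second block then estimates the mean at those places.

Fix an integer $R\ge1$. For $x\in\mathbb V$, let $G_l(x)$ consist of $0$ and the points $s-1$ and $s$, where $s$ runs over the jumps of the approximation $x^{[l+R]}$ constructed in Lemma 2.3. This set has fewer than $2^{l+R+1}$ points and depends measurably on $x$. Define $K^x_l(y)$ as in (2.3), allowing only endpoints in $G_l(x)$, and put
$$
[y]_x=\Big(\sum_{l\ge0}2^{l/2}K^x_l(y)^2\Big)^{1/2}.
$$
This is a seminorm in $y$, and $[y]_x\le\|y\|$.

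**Lemma 3.8.** *For all $x,m,m'\in\mathbb V$,*
$$
\|m-m'\|\le[m-m']_x+2[m-x]_m+2[m'-x]_{m'}+8\cdot2^{-R/4}\big(\|x\|+\|m\|+\|m'\|\big).
$$

*Proof.* Fix $l$. Call an interval *$x$-flat* if $x^{[l+R]}$ is constant on it. The increment of $x$ over any subinterval of an $x$-flat interval is at most $2K_{l+R}(x)$ in absolute value.

If $[a,b]$ is not $x$-flat, let $s$ and $s'$ be the first and last jumps of $x^{[l+R]}$ in $(a,b]$. Split the interval into $[a,s-1]$, $[s-1,s']$ and $[s',b]$. The outer pieces are $x$-flat, and the middle piece has endpoints in $G_l(x)$.

Apply this splitting to a family of at most $2^l$ intervals as in (2.3). The absolute increments of $m-m'$ over the middle pieces sum to at most $2^lK^x_l(m-m')$. At most $2^{l+1}$ pieces remain, all of them $x$-flat. On these we treat $m$ and $m'$ separately.

Split the remaining pieces again, now with respect to $m$. This produces at most $2^{l+2}$ $m$-flat pieces and at most $2^{l+1}$ middle pieces. The new middle pieces are $x$-flat and have endpoints in $G_l(m)$. On them, write $m=(m-x)+x$. The absolute increments of $m$ over all these pieces then sum to at most
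$$
2^l\big(8K_{l+R}(m)+2K^m_l(m-x)+4K_{l+R}(x)\big).
$$
The same argument applies to $m'$. Hence
$$
K_l(m-m')\le K^x_l(m-m')+2K^m_l(m-x)+2K^{m'}_l(m'-x)+8\big(K_{l+R}(x)+K_{l+R}(m)+K_{l+R}(m')\big).
$$
Multiply by $2^{l/4}$ and take the $\ell_2$ norm in $l$. $\Box$

**Lemma 3.9.** *In the martingale model in $\mathbb V$, let $x$ be $\mathcal F_a$-measurable and let $\overline X$ be the average of $X_{a+1},\dots,X_{a+n}$. Then*
$$
\mathsf E\big[\,[\overline X-\mu]_x\mid\mathcal F_a\big]\le CRn^{-\gamma}.
$$

*Proof.* For a real sequence $z\in\ell_8$, put
$$
\|z\|_{(l)}=\inf_{z=z'+z''}\big(2^{-l/2}\|z'\|_2^2+2^{l/4}\|z''\|_8^2\big)^{1/2}.
$$
Let $\mathbb W$ be the $\ell_2$-sum of these spaces over $l\geq0$. It is $(2,7)$-smooth by Section 2.2. By Hölder's inequality, the absolute values of any $2^{l+1}$ entries of $z$ sum to at most $3\cdot2^{3l/4}\|z\|_{(l)}$.

List $G_l(x)$ as $g_0\le g_1\le\dots\le g_{2^{l+R+1}}$, repeating the last point as needed. For $0\le j\le R+1$, divide the index range into $2^{l+j}$ equal blocks. Let $z_{l,j}(y)$ be the vector of increments of $y$ over the corresponding intervals.

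A family of at most $2^l$ intervals with endpoints in $G_l(x)$ decomposes into such blocks, with at most $2^{l+1}$ blocks for each $j$. Indeed, there are only $2^l$ blocks for $j=0$, and each interval needs at most two blocks for every other $j$. It follows that
$$
[y]_x\le3\sum_{j=0}^{R+1}\|L_jy\|_{\mathbb W},\qquad\text{where }L_jy=(z_{l,j}(y))_{l\ge0}. \tag{3.9}
$$

We claim that the linear maps $L_j:\mathbb V\to\mathbb W$ have norm at most $C$. Order the entries of $z_{l,j}(y)$ by decreasing absolute value. Those with ranks in $[2^i,2^{i+1})$ are at most $K_i(y)$ in absolute value. Place them in $z'$ if $i\le l$, and in $z''$ otherwise. This gives
$$
\|z_{l,j}(y)\|_{(l)}\le\sum_{i\le l}2^{-l/4+i/2}K_i(y)+\sum_{i>l}2^{l/8+i/8}K_i(y)\le\sum_{i\ge0}2^{-|i-l|/8}\,2^{i/4}K_i(y).
$$
Young's convolution inequality proves the claim.

The maps $L_j$ are $\mathcal F_a$-measurable, so the vectors $L_j(X_i-\mu)$, $i>a$, are martingale differences in $\mathbb W$. Apply Lemma 2.2(b) conditionally, with $s=p$, to each term of (3.9). $\Box$

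*Proof of Theorem 3.7.* We construct maps $T_n$ for Lemma 2.6 with $w(n)=Cn^{-\gamma}\log(2n)$. Shift the time index so that $a=0$; all expectations below are conditional on $\mathcal F_0$. For $n\le2$, take $T_n=X_1$.

For $n\ge3$, let $R=\lceil2\log_2n\rceil$ and $k=\lfloor(n-1)/2\rfloor\ge n/4$. Put
$$
x=\frac1k\sum_{i=2}^{k+1}(X_i-X_1),\qquad x'=\frac1k\sum_{i=k+2}^{2k+1}(X_i-X_1).
$$
Fix a dense sequence in $\mathbb V$. Let $m_*$ be its first element within distance $n^{-\gamma}$ of $\mu-X_1$. Then $m_*$ is $\mathcal F_1$-measurable and $x$ is $\mathcal F_{k+1}$-measurable. By (A2) and Lemma 3.9, there is an absolute constant $C_1$ such that
$$
\mathsf E\|m_*\|\le2,\qquad\mathsf E\|x\|\le2,\qquad\mathsf E[m_*-x]_{m_*}\le C_1Rn^{-\gamma},\qquad\mathsf E[m_*-x']_x\le C_1Rn^{-\gamma}.
$$

Let $\lambda=32C_1Rn^{-\gamma}$. Let $\widehat m$ be the first element $m$ of the dense sequence that satisfies
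$$
\|m\|\le64,\qquad[m-x]_m\le\lambda,\qquad[m-x']_x\le\lambda, \tag{3.10}
$$
with $\widehat m=0$ if there is none. Define $T_n=X_1+\widehat m$.

By Markov's inequality, with probability at least $7/8$ we have $\|x\|\le64$ and $m_*$ satisfies (3.10). On this event $\widehat m$ also satisfies (3.10), so $[\widehat m-m_*]_x\le2\lambda$. Lemma 3.8 now gives
$$
\|\widehat m-m_*\|\le6\lambda+C2^{-R/4}.
$$
Since $2^{-R/4}\le n^{-1/2}\le n^{-\gamma}$, we obtain $\|T_n-\mu\|\le Cn^{-\gamma}\log(2n)$. Lemma 2.6 completes the proof. $\Box$

**Remark 3.10 (The classical invariants do not determine the exponent).** Both $\mathbb B_0$ and $\mathbb V$ have type 2. Neither has an equivalent $(r,D)$-smooth norm for any $r>1$. For $\mathbb V$ this is Example 2.5, and for $\mathbb B_0$ it follows from Theorem 3.1(iii) and Lemma 2.2(b). Yet the shrinkage exponents of their martingale models are $0$ and $\gamma$, the two extreme values.

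The spaces in which the mean of a bounded process can be estimated uniformly consistently thus form a class that differs from both the superreflexive spaces and the spaces of nontrivial type. We do not have a geometric characterization of this class, and we do not know whether the factor $\log t$ in Theorem 3.7 can be removed. $\Box$

## Appendix A. Auxiliary proof for the variation spaces

*Proof of Lemma 2.4.* Let $x_1,\dots,x_n\in\mathbb V(E)$. For $k\ge1$, put
$$
x_{i,k}=x_i^{[k]}-x_i^{[k-1]},\qquad y_k=\sum_i\varepsilon_ix_{i,k},\qquad\sigma_k^2=\sum_i\|x_{i,k}\|_\infty^2 .
$$
Since $x_i^{[0]}=0$, Lemma 2.3(b) gives $\sum_i\varepsilon_ix_i=\sum_ky_k$. Each $x_{i,k}$ has at most $2^{k+1}$ jumps and satisfies $\|x_{i,k}\|_\infty\le2K_{k-1}(x_i)$. Therefore
$$
\sum_k2^{k/2}\sigma_k^2\le C\sum_i\|x_i\|^2_{\mathbb V(E)}.
$$
By the triangle inequality and Young's convolution inequality, it is enough to prove that
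$$
2^{l/4}\|K_l(y_k)\|_{L_8}\le CT\,2^{-|k-l|/8}\,2^{k/4}\sigma_k . \tag{A.1}
$$

Fix $k$ with $\sigma_k>0$, and define a nondecreasing function with values in $[0,1]$ by
$$
\Phi(w)=\frac1{2^{k+1}\sigma_k^2}\sum_i\|x_{i,k}\|_\infty^2\cdot\#\{\text{jumps of }x_{i,k}\text{ in }[1,w]\}.
$$
For $w<w'$, we have
$$
\sum_i\|x_{i,k}(w')-x_{i,k}(w)\|^2\le8\cdot2^k\sigma_k^2\,\big(\Phi(w')-\Phi(w)\big).
$$
We may thus define $z_i(\Phi(w))=x_{i,k}(w)$ on the finite range of $\Phi$. Extend $z_i$ linearly between consecutive points of that range, and as a constant after the last one. Linear interpolation increases a Hölder constant by a factor of at most $3$, and does not increase the supremum norm in $\ell_2^n(E)$. So, for all $u,u'\in[0,1]$,
$$
\sum_i\|z_i(u)-z_i(u')\|^2\le C\sigma_k^2\min\{1,2^k|u-u'|\}.
$$

The process $Y=\sum_i\varepsilon_iz_i$ is continuous, and $y_k=Y\circ\Phi$. Let $Z_j$ be the $\ell_8(E)$ norm of the vector of increments of $Y$ over the $2^j$ dyadic intervals of length $2^{-j}$. Kahane's inequality states that the $L_8$ norm of a Rademacher sum in any normed space is at most $C$ times its $L_2$ norm (Ledoux and Talagrand, 1991, Theorem 4.7). Together with the type 2 inequality in $E$, it gives
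$$
\|Z_j\|_{L_8}\le CT\sigma_k\,2^{j/8}\min\{1,2^{(k-j)/2}\}. \tag{A.2}
$$

Take at most $2^l$ non-overlapping subintervals of $[0,1]$. Decompose each into maximal dyadic intervals of length at most $2^{-l}$. The increments of $Y$ add up by continuity. For each $j\ge l$, at most $2^{l+1}$ intervals of length $2^{-j}$ are used. Hölder's inequality therefore yields
$$
K_l(y_k)\le2\cdot2^{-l/8}\sum_{j\ge l}Z_j .
$$
By (A.2), the $L_8$ norm of the right-hand side is at most $CT\sigma_k2^{(k-l)/8}$ when $l\le k$, and at most $CT\sigma_k2^{(k-l)/2}$ when $l>k$. Both bounds imply (A.1). $\Box$

## References

K. Ball, E. A. Carlen and E. H. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.

J. Bergh and J. Löfström (1976). *Interpolation Spaces: An Introduction*. Springer.

G. Blanc and G. Valiant (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

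O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* 48.

D. A. Darling and H. Robbins (1967). Confidence sequences for mean, variance, and median. *Proc. Natl. Acad. Sci. USA* 58.

W. J. Davis, W. B. Johnson and J. Lindenstrauss (1976). The $\ell_1^n$ problem and degrees of non-reflexivity. *Studia Math.* 55.

L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

J. Duchi and S. Haque (2024). An information-theoretic lower bound in time-uniform estimation. *Conference on Learning Theory*. arXiv:2402.08794.

G. Fang, S. Bhatt, P. Li and G. Samorodnitsky (to appear). Catoni-type confidence sequences under infinite variance. *Statist. Sinica*. doi:10.5705/ss.202024.0249.

S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.

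D. Hsu and S. Sabato (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* 17.

R. C. James (1978). Nonreflexive spaces of type 2. *Israel J. Math.* 30.

T. Lechner, A. Bie and G. Kamath (2025). On the learnability of distribution classes with adaptive adversaries. *International Conference on Machine Learning*.

M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

S. Minsker (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli* 21.

A. S. Nemirovsky and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

G. Pisier (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.* 20.

G. Pisier and Q. Xu (1987). Random series in the real interpolation spaces between the spaces $v_p$. *Lecture Notes in Math.* 1267. Springer.

A. Rakhlin, K. Sridharan and A. Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161.

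H. Wang and A. Ramdas (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Process. Appl.* 163.

C. Wei, J. Stoyanov, Y. Chen and Z. Chen (2024). Improved Catoni-type confidence sequences for estimating the mean when the variance is infinite. arXiv:2409.04198.

J. Whitehouse, B. Chugg, D. Martinez-Taboada and A. Ramdas (2024). Nonasymptotic heavy-tailed mean estimation in smooth Banach spaces. arXiv:2411.11271.
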